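# A Short Proof of the Dual Representation of Coherent Risk Enveloping Measures

Claude

*Autonomous unpublished manuscript*

Chow, Cui and Long (2022) characterize the Coherent Risk Enveloping Measure (CREM) as the tightest linear bound on a class of coherent risk measures, and give a formula that recovers such a class from the CREM. We give a short, self-contained proof of this theorem. It holds for all bounded positions and, on an arbitrary linear space of positions, whenever the formula is real valued, as the original statement presupposes. One direction reduces to exchanging two suprema. The other follows from the connectedness of an interval. The proof uses no subgradient, separation theorem or conjugate duality, and it treats zero, finite and infinite risk together. Examples show that two steps of the original argument fail as written, and that the theorem can be false for unbounded positions if no finiteness condition is imposed.

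*Key words:* risk measure; enveloping bound; dual representation; connectedness

---

## 1. Introduction

A decision maker who ranks uncertain outcomes by a risk measure must first choose a level of risk aversion, and the ranking may depend on that choice. Chow et al. (2022) avoid the choice by controlling all levels together. Given risk measures $\mu_\theta$ indexed by a level $\theta>0$, they score a position $\tilde x$ by

$$\rho(\tilde x)=\inf\{k>0\ :\ \mu_\theta(\tilde x)\le\theta k,\ \forall\,\theta>0\}.\tag{1}$$

To illustrate, suppose there are two equally likely states, and let $\mu_\theta$ average the worst loss and the expected loss with weights $\theta/(1+\theta)$ and $1/(1+\theta)$. In Table 1, the first position looks safer at $\theta=1/4$ and the second looks safer at $\theta=4$. The last column gives one number for each position that bounds its risk at every level.

| Position | Payoffs | $\theta=1/4$ | $\theta=1$ | $\theta=4$ | $\rho$ |
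|---|---|---|---|---|---|
| $\tilde x_1$ | $(34,-16)$ | $-4$ | $3.5$ | $11$ | $4$ |
| $\tilde x_2$ | $(5,-3)$ | $-0.2$ | $1$ | $2.2$ | $1$ |

**Table 1. Values of $\mu_\theta$ and $\rho$ for two positions**

Criteria of this kind are related to the riskiness index of Aumann and Serrano (2008) and the satisficing measures of Brown and Sim (2009). Hall et al. (2015) represent them by a single convex risk measure. The main theorem of Chow et al. (2022), their Theorem 2, represents them by a class of coherent risk measures in the sense of Artzner et al. (1999). It says that the criteria (1) built from such classes are exactly the functions with five properties, called Coherent Risk Enveloping Measures (CREMs), and that a suitable class is

$$\mu_\theta(\tilde x)=\inf_{a\in\Re}\{a+\theta\rho(\tilde x+a)\}.\tag{2}$$

The original proof splits into cases twice, according to whether $\rho(\tilde x)$ is zero, finite and positive, or infinite. The first split establishes right continuity of (1). The second shows that (2) reproduces $\rho$, using a contradiction in one case and a subgradient in another. We are not aware of a later proof. Our numbering of their results, and our comments on their argument, refer to the authors' manuscript.

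Formula (2) has a long history. It has the form of the optimized certainty equivalent (Ben-Tal and Teboulle 2007), the construction of Krokhmal (2007), and the passage from regret to risk in the risk quadrangle (Rockafellar and Uryasev 2013, Grechuk et al. 2026). Its coherence is routine, and we check it as Chow et al. do. The difficulty is to recover $\rho$ from it. This could be done by applying the biconjugation theorem (Rockafellar 1970, Theorem 12.2) to $a\mapsto\rho(\tilde x+a)$. One would then have to check closedness, treat the identically infinite function, and discard the nonnegative slopes, and the essential separation argument would remain inside the cited theorem.

We use instead the fact that two nonempty open sets covering an interval must meet. Replacing separation by connectedness is an idea from elementary proofs of minimax theorems, such as Joó (1980) and Komiya (1988); see Simons (1994) for its history. We borrow the idea, but no result from these papers.

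In summary, we prove the representation theorem from the definitions, with neither case split. The proof covers all bounded positions, and it covers unbounded positions whenever (2) is finite. We also show that some condition of this kind is necessary.

**Notations:** The set of positions $\mathcal X$ is a linear space of real random variables that contains the constants. Inequalities between positions hold in every state, and $\tilde x<0$ means that $\tilde x\le-\epsilon$ for some $\epsilon>0$. We write $t^+=\max\{t,0\}$ and use the conventions $\inf\emptyset=\infty$ and $0\cdot\infty=0$. Proofs are in Appendix A, and the examples are verified in Appendix B.

## 2. Coherent Risk Enveloping Measure

We recall the definitions of Chow et al. (2022). Each property is required for all $\tilde x,\tilde y\in\mathcal X$.

**Definition 1.** A *monetary risk measure* is a function $\mu:\mathcal X\to\Re$ with

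- Monotonicity: $\tilde x\ge\tilde y$ implies $\mu(\tilde x)\le\mu(\tilde y)$;
- Positive Homogeneity: $\mu(k\tilde x)=k\mu(\tilde x)$ for $k\ge0$;
- Translation Invariance: $\mu(\tilde x+c)=\mu(\tilde x)-c$ for $c\in\Re$.

It is *coherent* if it also has

- Convexity: $\mu(\lambda\tilde x+(1-\lambda)\tilde y)\le\lambda\mu(\tilde x)+(1-\lambda)\mu(\tilde y)$ for $\lambda\in[0,1]$.

**Definition 2.** A *Risk Enveloping Measure* (REM) is a function $\rho:\mathcal X\to[0,\infty]$ with Monotonicity, Positive Homogeneity, and

- Satisficing: $\rho(\tilde x)=0$ if $\tilde x\ge0$, and $\rho(\tilde x)=\infty$ if $\tilde x<0$;
- Right Continuity: $\lim_{a\downarrow0}\rho(\tilde x+a)=\rho(\tilde x)$.

A *CREM* is a REM that also has Convexity.

We can now state the representation theorem.

**Theorem 1** (Chow et al. 2022, Theorem 2).

*(a) If $\mu_\theta$, $\theta>0$, are coherent risk measures, non-decreasing in $\theta$, then Equation (1) defines a CREM.*

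*(b) Let $\rho$ be a CREM, and define $\mu_\theta$ by Equation (2). If the $\mu_\theta$ are real valued, then they are coherent risk measures, they are non-decreasing in $\theta$, and Equation (1) holds.*

*(c) For every CREM, Equation (2) is finite at each bounded position.*

*In particular, on a space of bounded positions, $\rho$ is a CREM if and only if it has the representation (1) with a non-decreasing class of coherent risk measures, and (2) is such a class.*

**Remark:** Chow et al. do not specify $\mathcal X$ and do not discuss finiteness. Their conclusion is that (2) is a coherent risk measure, which by definition is real valued. The proviso in part (b) therefore holds in every instance in which their conclusion is true. Example 3 shows that it cannot simply be deleted.

The idea behind part (b) is as follows. Suppose that $\mu_\theta(\tilde x)<\theta k$ at every level, and fix a small cash amount $\delta>0$. By (2), each of these inequalities is witnessed by some cash amount $a$. Low levels have a witness below $\delta$, and high levels have one above $\delta$. Some level must then have a witness on each side. By Convexity, $\delta$ is itself a witness at that level, which gives $\rho(\tilde x+\delta)<k$.

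The proof of part (a) also gives the other representation result of Chow et al.

**Corollary 1** (Chow et al. 2022, Theorem 1). *If the $\mu_\theta$ are monetary risk measures, then Equation (1) defines a REM.*

For unbounded positions, risk measures are often allowed to be $+\infty$. Under that convention, the same proof identifies exactly which criteria can be represented.

**Proposition 1.** *Let $\mathcal X$ be arbitrary, and allow coherent risk measures to take values in $(-\infty,\infty]$. Then $\rho$ has the representation (1) with a non-decreasing class of such measures if and only if $\rho$ is a CREM for which (2) never equals $-\infty$. In that case (2) is the largest such class.*

### Examples of CREM

The first two examples show what the original case analysis overlooks. In both, there are two equally likely states, $\tilde z$ takes the values $\pm1$, and $\rho$ is obtained through (1) from

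$$\mu_\theta(\tilde x)=(1-w(\theta))\,\mathbb E[-\tilde x]+w(\theta)\max(-\tilde x),\tag{3}$$

where $w:(0,\infty)\to[0,1]$ is non-decreasing. These measures are coherent and non-decreasing in $\theta$, so $\rho$ is a CREM.

*Example 1.* Let $w(\theta)=\min\{\sqrt\theta,1\}$. Then $\rho(\tilde z)=\infty$, while $\rho(\tilde z+a)\le1/(4a)$ for every $a>0$. In its infinite case, the original proof infers from Right Continuity that $\rho(\tilde x+a)=\infty$ for all small $a>0$. That inference fails here.

*Example 2.* Let $w(\theta)=\theta/(1+\theta)$, as in Table 1. Then $\rho(\tilde z+a)=(1-\sqrt a)^2$ for $0\le a<1$. In its finite positive case, the original proof takes a subgradient of $a\mapsto\rho(\tilde x+a)$ at $0$. Here $\rho(\tilde z)=1$, but the right derivative at $0$ is $-\infty$, so no subgradient exists.

The last example concerns unbounded positions.

*Example 3.* Let $\tilde z$ be standard normal and $\mathcal X=\{c+t\tilde z: c,t\in\Re\}$. Put $\rho(c+t\tilde z)=t$ if $t>0$, or if $t=0$ and $c\ge0$. Put $\rho(c+t\tilde z)=\infty$ otherwise. Then $\rho$ is a CREM, but no class of coherent risk measures represents it.

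## 3. Concluding Remarks

We have proved the dual representation of CREMs from the definitions and the connectedness of an interval, for bounded positions and more generally whenever (2) is finite. The argument never needs a level $\theta$ at which the enveloping bound is tight, so it applies unchanged to Examples 1 and 2. It also shows the role of Right Continuity in the converse direction: this property serves only to pass from $\rho(\tilde x+\delta)$ to $\rho(\tilde x)$.

## Appendix A: Proof of statements

**Theorem 1.** *(a) A non-decreasing class of coherent risk measures defines a CREM through (1). (b) For a CREM $\rho$, if (2) is real valued, then it is such a class and (1) holds. (c) Equation (2) is finite at bounded positions.*

**Proof of Theorem 1**

The constraint in (1) says that $k\ge\sup_{\theta>0}\mu_\theta(\tilde x)/\theta$. Hence (1) is equivalent to

$$\rho(\tilde x)=\sup_{\theta>0}\frac{\mu_\theta(\tilde x)^+}{\theta}.\tag{4}$$

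Chow et al. reach this form in the converse half of their proof. We use it in both halves.

*Part (a).* Each function $\mu_\theta^+/\theta$ has Monotonicity, Positive Homogeneity and Convexity, and these properties pass to the supremum. Since $\mu_\theta(c)=-c$ for constants, (4) gives $\rho(0)=0$ and $\rho(-\epsilon)=\infty$ for $\epsilon>0$. Satisficing follows by Monotonicity. Finally, a monotone limit is a supremum and suprema commute, so

$$\lim_{a\downarrow0}\rho(\tilde x+a)=\sup_{a>0}\,\sup_{\theta>0}\frac{(\mu_\theta(\tilde x)-a)^+}{\theta}=\sup_{\theta>0}\frac{\mu_\theta(\tilde x)^+}{\theta}=\rho(\tilde x).$$

*Part (c).* Let $|\tilde x|\le M$. By Satisficing, $a+\theta\rho(\tilde x+a)$ is infinite for $a<-M$ and equals $M$ at $a=M$. Since $\rho\ge0$, we get $|\mu_\theta(\tilde x)|\le M$. In particular, $\mu_\theta(0)=0$.

*Part (b), coherence.* The function $\mu_\theta$ inherits Monotonicity from $\rho$, and it is non-decreasing in $\theta$ because $\rho\ge0$. Substituting $a-c$ for $a$ in the formula for $\mu_\theta(\tilde x+c)$ gives Translation Invariance. Substituting $ka$ for $a$ in the formula for $\mu_\theta(k\tilde x)$ gives Positive Homogeneity for $k>0$, and the case $k=0$ is $\mu_\theta(0)=0$. For Convexity, use the shift $\lambda a+(1-\lambda)b$ in (2) to obtain

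$$\mu_\theta(\lambda\tilde x+(1-\lambda)\tilde y)\le\lambda\big(a+\theta\rho(\tilde x+a)\big)+(1-\lambda)\big(b+\theta\rho(\tilde y+b)\big),$$

and take the infimum over $a$ and $b$.

*Part (b), representation.* Fix $\tilde x$. The function $f(a)=\rho(\tilde x+a)$ is nonnegative, non-increasing and convex. Let $r$ be the right-hand side of (4). Taking $a=0$ in (2) gives $r\le f(0)$. For the reverse inequality we may assume $r<\infty$. Fix $k>r$ and $\delta>0$. It suffices to prove $f(\delta)<k$, because Right Continuity then gives $f(0)\le k$ for every $k>r$.

Call $a$ a *witness* for $\theta>0$ if

$$a+\theta f(a)<\theta k.$$

Every $\theta$ has a witness, since $\mu_\theta(\tilde x)\le\theta r<\theta k$. A witness for $\theta$ is also a witness for all nearby levels, since the inequality is strict and both sides are affine in $\theta$. Therefore the sets

$$L=\{\theta>0:\theta\text{ has a witness }a\le\delta\},\qquad R=\{\theta>0:\theta\text{ has a witness }a\ge\delta\}$$

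are open and cover $(0,\infty)$. Neither is empty:

- Since $f\ge0$, every witness for $\theta$ is less than $\theta k$. Hence $\delta/k\in L$.
- Any $b\ge\delta$ with $f(b)<k$ is a witness for all large $\theta$, so it is enough to find one. For bounded $\tilde x$, Satisficing gives $f(b)=0$ for large $b$. In general, (2) gives $\theta r\ge\mu_\theta(\tilde x)\ge\mu_1(\tilde x)+(\theta-1)\inf f$ for $\theta>1$. Dividing by $\theta$ and letting $\theta\to\infty$ yields $\inf f\le r<k$, so $f(b)<k$ for large $b$.

Since $(0,\infty)$ is connected, some $\theta$ lies in both $L$ and $R$. The convex function $a\mapsto a+\theta f(a)$ is then below $\theta k$ at a point on each side of $\delta$, and hence at $\delta$. Thus $\delta+\theta f(\delta)<\theta k$, and so $f(\delta)<k$. Q.E.D.

**Corollary 1.** *A class of monetary risk measures defines a REM through (1).*

**Proof of Corollary 1**

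In the proof of part (a), Convexity of $\mu_\theta$ was used only to obtain Convexity of $\rho$, and monotonicity in $\theta$ was not used. Q.E.D.

**Proposition 1.** *With risk measures valued in $(-\infty,\infty]$, the representable functions are the CREMs for which (2) never equals $-\infty$, and (2) is the largest representing class.*

**Proof of Proposition 1**

Equation (4) and the proof of part (a) remain valid when the value $+\infty$ is allowed. So if a class $\nu_\theta$ represents $\rho$, then $\rho$ is a CREM and $\nu_\theta\le\theta\rho$. For every $a$,

$$\nu_\theta(\tilde x)=a+\nu_\theta(\tilde x+a)\le a+\theta\rho(\tilde x+a).$$

Hence (2) is at least $\nu_\theta(\tilde x)>-\infty$.

Conversely, let $\rho$ be a CREM for which (2) never equals $-\infty$. The coherence argument in part (b) is unchanged. The representation argument needs only that $\mu_1(\tilde x)$ be finite when $r<\infty$, and this holds because $-\infty<\mu_1(\tilde x)\le r$. Q.E.D.

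## Appendix B: Mathematical Derivation for Examples 1, 2 and 3

For a two-state position with payoffs $m\pm s$, where $s\ge0$, Equations (3) and (4) give

$$\mu_\theta(\tilde x)=w(\theta)s-m,\qquad \rho(\tilde x)=\sup_{\theta>0}\frac{(w(\theta)s-m)^+}{\theta}.$$

The position $\tilde z+a$ has $m=a$ and $s=1$.

*Example 1.* We have $\rho(\tilde z)\ge\sup_{0<\theta\le1}\theta^{-1/2}=\infty$. For $a>0$, the inequality $(\sqrt\theta-2a)^2\ge0$ gives $(w(\theta)-a)/\theta\le(\sqrt\theta-a)/\theta\le1/(4a)$.

*Example 2.* For $0<m<s$, the Cauchy–Schwarz inequality gives

$$s=\big(\sqrt m+(\sqrt s-\sqrt m)\big)^2\le(\theta+1)\Big(\frac m\theta+(\sqrt s-\sqrt m)^2\Big),$$

with equality at $\theta=\sqrt m/(\sqrt s-\sqrt m)$. Hence

$$\rho(\tilde x)=\sup_{\theta>0}\Big(\frac{s}{1+\theta}-\frac m\theta\Big)^+=(\sqrt s-\sqrt m)^2.$$

For $m=0$ the supremum is $s$, so the formula still holds. Taking $(m,s)=(a,1)$ gives Example 2. Taking $(9,25)$ and $(1,4)$ gives the last column of Table 1.

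*Example 3.* Since $\tilde z$ is unbounded in both directions, $c+t\tilde z\ge c'+t'\tilde z$ holds exactly when $t=t'$ and $c\ge c'$. Monotonicity and Satisficing follow. The set on which $\rho$ is finite is a convex cone containing $0$, and $\rho$ is linear on it. This gives Positive Homogeneity and Convexity. For each $\tilde x$ we have $\rho(\tilde x+a)=\rho(\tilde x)$ for all small $a>0$, which gives Right Continuity.

Finally, $\rho(\tilde z+a)=1$ for every $a$, so (2) equals $-\infty$ at $\tilde z$. By Proposition 1, $\rho$ has no representation.
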